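# The price of a convex penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The oracle inequality of van de Geer (2007) is formulated for an arbitrary convex loss. In generalized linear models with $n$ observations and $p$ coefficients, $J$ of them non-zero, it gives the Lasso an excess risk of order $J\log p/n$. We ask what is left of this rate when the loss is only convex and $\ell^1$-Lipschitz, while quadratic margin and compatibility conditions stay in force. Let $n^6\le p\le e^{cn}$ and $J\le n^{2/3}$, and put no bound on the size of the coefficients. We show that the best non-random convex penalty has worst-case excess risk $J^{3/2}/n$, up to powers of $\log p$. For the Lasso with the best non-random tuning, the exact order is $J\sqrt{\log p/n}$.

KEY WORDS: convex penalty, Lasso, lower bound, oracle inequality, stability

## 1. Introduction

Van de Geer (2007) proves an oracle inequality for the Lasso with any convex loss, on the event that a certain empirical process is small. For generalized linear models with Lipschitz loss, this event has large probability (van de Geer (2008)). We study whether the inequality survives without that structure, and obtain three results. First, it fails for the Lasso, whose worst-case excess risk we determine up to constants. Second, it fails for every non-random convex penalty, by a factor $\sqrt J$ up to logarithms. Third, for $J\le n^{2/3}$, a slightly curved version of the $\ell^1$ penalty loses no more than this factor, again up to logarithms.

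The lower bounds, which assume $p\ge n^6$, are in Section 2. Section 3 has the upper bounds and a comparison with earlier work. Proofs are in Section 4.

### 1.1 The loss

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$ on a set $\mathcal Z$. To avoid questions of measurability we take $\mathcal Z$ finite; no bound depends on its size. We write $P_n$ for the empirical measure, and $P_A$ for that of $\{Z_i:i\in A\}$.

Let $(\mathbf F,\|\cdot\|)$ be a normed space, $\rho_f$ a loss function, and $f^0$ a minimizer of $P\rho_f$ over $\mathbf F$. The model is a linear map $\beta\mapsto f_\beta$ from $\mathbf R^p$ to $\mathbf F$. Put $\rho_\beta:=\rho_{f_\beta}$, and let $\mathcal E(\beta):=P(\rho_\beta-\rho_{f^0})$ be the excess risk. We assume that for all $z$,

$$\beta\mapsto\rho_\beta(z)\ \text{ is convex, and }\ |\rho_\beta(z)-\rho_{\beta'}(z)|\le\|\beta-\beta'\|_1. \tag{1}$$

This covers logistic loss with covariables in $[-1,1]$. It also covers every maximum of affine functions with coefficients in $[-1,1]$, such as a structured hinge loss. Lipschitz constants refer to $\|\cdot\|_1$ unless stated otherwise.

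### 1.2 Penalized estimators

For a convex function $\Omega:\mathbf R^p\to\mathbf R$, let

$$\hat\beta\in\arg\min_\beta\{P_n\rho_\beta+\Omega(\beta)\}. \tag{2}$$

The penalty includes its tuning parameter. It may depend on $n$, $p$ and $J$, but not on the data or the loss. It need not be separable, symmetric or homogeneous. The Lasso has $\Omega=\lambda\|\cdot\|_1$.

Throughout, $\lambda_0:=\sqrt{\log p/n}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $n$ is assumed to exceed a universal constant.

### 1.3 Regular problems

Let $h(t)=t^2/2$ for $|t|\le1$ and $h(t)=|t|-1/2$ otherwise. Put $Q(\Delta):=\sum_jh(\Delta_j)$.

**Definition** *A loss and a law $P$ form a $J$-regular problem if $\mathbf F=\mathbf R^p$, $f_\beta=\beta$, condition (1) holds, the target $\beta^0$ has at most $J$ non-zero coefficients, and*

$$\mathcal E(\beta)\ge Q(\beta-\beta^0)/36\quad\text{for all }\beta.$$

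In a sup-norm neighborhood of the target, this is the quadratic margin of an orthonormal design.

Let $\|\Delta\|_{(J)}$ be the sum of the $J$ largest $|\Delta_j|$. Jensen's inequality gives $Q(\Delta)\ge Jh(\|\Delta\|_{(J)}/J)$. Hence, with the norm $\|\Delta\|:=\|\Delta\|_{(J)}/\sqrt{72J}$,

$$\mathcal E(\beta)\ge\|\beta-\beta^0\|^2\quad\text{whenever }\|\beta-\beta^0\|_{(J)}\le J. \tag{3}$$

For this norm, every index set of size $J$ meets the compatibility condition of van de Geer (2007), with $\phi^2=1/72$ and $\nu=\infty$.

## 2. Lower bounds

### 2.1 The result

**Theorem 2.1** *Let $1\le J\le n$ and $n^6\le p\le e^n$.*

*(a) For every convex $\Omega$ there is a $J$-regular problem in which, with probability at least $1-1/n$, every minimizer in (2) satisfies*

$$\mathcal E(\hat\beta)\ge c\,\frac{J^{3/2}}{n\sqrt{\log n}}.$$

*(b) If $\Omega=\lambda\|\cdot\|_1$, with any $\lambda\ge0$, the same holds with the bound $\mathcal E(\hat\beta)\ge cJ\lambda_0$.*

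Thus no convex penalty guarantees the rate $J\log p/n$ once $J$ is large compared with $\log^2p\,\log n$. The target in (a) may have large coefficients, of a size depending on $\Omega$. Oracle inequalities of the kind considered here are uniform in that size. We have not optimized the exponent in $p\ge n^6$.

### 2.2 The empirical process

Take $\lambda\asymp\lambda_0\to0$. By (3), the problem in (b) meets the conditions of Lemma 2.1 of van de Geer (2007). That lemma gives $\mathcal E(\hat\beta)=O(\lambda^2J)$ on its event $\mathcal S$, so $\mathcal S$ has probability at most $1/n$ here. The deterministic argument needs only convexity, but its stochastic counterpart needs more than (1).

### 2.3 The interpolation lemma

Both parts of the theorem are proved by prescribing the position of the estimator for each possible sample. Let $P$ be uniform on $\{1,\dots,2n\}$. A sample is then described by its vector of counts. Define

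$$K:=\{\kappa\in\{0,1,\dots\}^{2n}:\ \|\kappa\|_1=n,\ \|\kappa\|_2^2\le3n\},\qquad K_0:=K\cup\{0\}.$$

Note that $|K|\le8^n$. Suppose a vector $\Delta_\kappa\in\mathbf R^p$ and a number $b_\kappa$ are given for each $\kappa\in K$, and set $\Delta_0=0$, $b_0=0$. For a probability vector $a$ on $K_0$, a subscript $a$ denotes an average, as in $\Delta_a=\sum_\kappa a_\kappa\Delta_\kappa$. Let

$$V_\kappa(a):=\sum_{\kappa'\in K_0}a_{\kappa'}\|\kappa'-\kappa\|_2^2,\qquad L:=\max_{\kappa\ne\kappa'\in K_0}\frac{\|\Delta_\kappa-\Delta_{\kappa'}\|_1}{\|\kappa-\kappa'\|_2^2}.$$

**Lemma 2.1** *(Interpolation lemma) Let $\Omega$ be $1/4$-Lipschitz. Let $\beta^0\in\mathbf R^p$, $\gamma,\delta>0$, $\eta\ge0$, and $\xi_1,\dots,\xi_{2n}\in[-2,2]^p$. Assume that for every $\kappa\in K$:*

*(i) $\langle\xi_z,\Delta_\kappa\rangle=\gamma\kappa_z$ for all $z$;*

*(ii) the $\ell^1$ distance from $\Delta_\kappa$ to the convex hull of $\{\Delta_{\kappa'}:\kappa'\in K_0,\ \kappa'\neq\kappa\}$ is at least $\delta/4$;*

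*(iii) $b_\kappa\ge\|\Delta_\kappa\|_2^2/24$;*

*(iv) for all $a$,*

$$b_a+\Omega(\beta^0+\Delta_a)\ge b_\kappa+\Omega(\beta^0+\Delta_\kappa)-\frac{\gamma}{32n}V_\kappa(a)-\eta.$$

*Then there is a convex $3$-Lipschitz loss, with target $\beta^0$ and $\mathcal E(\beta)\ge Q(\beta-\beta^0)/12$, such that with probability at least $1-1/n$ every minimizer in (2) satisfies*

$$\mathcal E(\hat\beta)\ge\delta/8-(4+32nL/\gamma)\eta.$$

The exponent $3/2$ arises as follows. Off the support, the penalty lets the estimator move by $\gamma\asymp J/n$ when one observation changes. Samples that differ in $k$ observations can then be separated, in the sense of (ii), by order $\gamma\sqrt k$. Closer samples are separated on the support, where the penalty is nearly affine. The $J$ coordinates there hold $e^{cJ}$ codewords, which is enough for $k\asymp J/\log n$.

## 3. On the sharpness of the lower bounds

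### 3.1 An oracle inequality

Consider $\Omega(\beta)=\lambda\sum_j\omega(\beta_j)$, with either $\omega(t)=|t|$ or

$$\omega(t)=|t|+\int_0^{|t|}\min\{1,(s/p^2)^{1/\log p}\}\,ds. \tag{4}$$

We call (4) the *curved* penalty. Its slope lies between $1$ and $2$ in absolute value, and it does not depend on $J$.

Fix a set $\mathcal J$ of size $J$ and a vector $\beta^*$ supported on $\mathcal J$. Write $\Delta=\Delta_{\rm in}+\Delta_{\rm out}$ for the parts of $\Delta$ on and off $\mathcal J$. We use the compatibility condition in the form

$$\|\Delta_{\rm in}\|_1\le\sqrt J\,\|f_\Delta\|/\phi\quad\text{whenever }\|\Delta_{\rm out}\|_1\le3\|\Delta_{\rm in}\|_1. \tag{5}$$

Set

$$\varepsilon^*:=\mathcal E(\beta^*)+\lambda^2J/\phi^2,\qquad M^*:=\varepsilon^*/\lambda.$$

**Theorem 3.1** *There is a universal constant $C_0$ with the following property. Let $p\ge n$, $1\le J\le n^{2/3}$ and $C_0\lambda_0\le\lambda\le1$, and put $M:=C_0M^*/\sqrt\lambda$. Assume (1), (5), and*

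$$\mathcal E(\beta)\ge\|f_\beta-f^0\|^2\quad\text{whenever }\|\beta-\beta^*\|_1\le M.$$

*For either penalty, with probability at least $1-C/n$, minimizers in (2) exist and all of them satisfy $\|\hat\beta-\beta^*\|_1\le M$ and*

$$\mathcal E(\hat\beta)\le C\varepsilon^*/\lambda. \tag{6}$$

*For the curved penalty, if $1/p\le M^*\le p$, they also satisfy*

$$\mathcal E(\hat\beta)\le C\varepsilon^*\sqrt J\,\log p. \tag{7}$$

### 3.2 Worst-case rates

Let $R(\Omega)$ be the infimum of all $r$ such that, in every $J$-regular problem, with probability at least $1/2$, minimizers exist and all have excess risk at most $r$. Combine Theorem 2.1 with Theorem 3.1, using (3), $\beta^*=\beta^0$ and $\lambda=C_0\lambda_0$. Here $M=72C_0J\sqrt\lambda\le J$ if $\log p\le cn$. This gives

**Corollary 3.1** *For $1\le J\le n^{2/3}$ and $n^6\le p\le e^{cn}$,*

$$\inf_{\lambda\ge0}R(\lambda\|\cdot\|_1)\asymp J\sqrt{\frac{\log p}{n}},$$

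$$c\,\frac{J^{3/2}}{n\sqrt{\log n}}\le\inf_{\Omega\ {\rm convex}}R(\Omega)\le C\,\frac{J^{3/2}\log^2p}{n}.$$

For polynomial $p\ge n^6$, and up to logarithms, the worst-case excess risk of the Lasso therefore vanishes only for $J\ll n^{1/2}$. The best convex penalty extends this to $J\ll n^{2/3}$ and no further. We leave open the exact logarithmic factor and the effect of data-driven tuning.

The factor $\sqrt J$ is due to the form (2) of the estimator. A known multi-stage method avoids it (Agarwal et al. (2012), Juditsky et al. (2023)), as we now check for $J\le(n/2)^{2/3}$. Stochastic mirror descent with $m$ observations, on an $\ell^1$ ball of radius $r$ containing $\beta^0$, has excess risk at most $Cr\sqrt{\log p/m}$ with probability at least $1-1/p$ (Nemirovski et al. (2009)). The Lasso on half of the sample supplies such a ball with $r=J$.

At stage $l\ge0$, use $r=2^{-l}J$ and $C4^l\log p$ fresh observations, with $C$ large. The output has excess risk at most $4^{-l}J$, and error at most $r/6$ in $\|\cdot\|_{(J)}$. Keeping its $J$ largest coefficients gives $\ell^1$ error at most $r/2$, and hence the next ball. The last stage has $4^{-l}\asymp\log p/n$, so its excess risk is $O(J\log p/n)$.

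### 3.3 Relation with other work

The failure of empirical risk minimization for general convex Lipschitz losses goes back to Shalev-Shwartz et al. (2009). Feldman (2016) shows that it persists under an $\ell^1$ penalty, which he cancels by a linear term in the loss. He imposes no sparsity or margin condition. Burla and Livni (2026) force every minimizer to overfit, by writing the sample into the parameter with linear noise and reading it with a convex function. Lemma 2.1 uses their idea, together with a variant of Feldman's overfitting term. Sekhari et al. (2021) have a lower bound against all regularizers, but their individual losses are not convex.

For least squares, lower bounds for classes of penalties are given by Zhang et al. (2017) for badly conditioned designs, and by Celentano and Montanari (2022) for $p\asymp n$. Our treatment of very weak and very strong penalties follows the noise barrier and large signal bias of Bellec (2018). To reduce a general penalty to a radial one, we use the method of Milman (1971) for Dvoretzky's theorem.

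The upper bounds use the non-negativity of Bregman divergences, as in Carmon et al. (2024). Lemma 4.2 adapts the golfing scheme of Gross (2011). Penalties with exponent $1+1/\log p$ appear in Koltchinskii (2009), and the use of curvature to obtain stability is due to Bousquet and Elisseeff (2002). The high-probability stability bounds of Klochkov and Zhivotovskiy (2021) are linear in the logarithm of the inverse failure probability. A union bound over the $J$ active coordinates would therefore cost a factor $J$. We get $\sqrt J$ by deleting random blocks of observations of all sizes.

## 4. Proofs

**Proof of Lemma 2.1.** Put $c_\kappa:=b_\kappa+\frac\gamma{16n}(\|\kappa\|_2^2-\|\kappa\|_1)\ge b_\kappa$, and

$$\Lambda(\Delta):=\min_a\{c_a+\|\Delta-\Delta_a\|_1\}.$$

Let $d_z(\Delta)$ be the $\ell^1$ distance from $\Delta$ to the convex hull of $\{0\}\cup\{\Delta_\kappa:\kappa_z\ge1\}$. Define

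$$\rho_{\beta^0+\Delta}(z):=\Lambda(\Delta)+d_z(\Delta)-\tfrac18\langle\xi_z-P\xi,\Delta\rangle.$$

The three terms are convex, with Lipschitz constants $1$, $1$ and $1/2$. The risk is $\Lambda+Pd$, which vanishes at $\Delta=0$. Since $Q$ is convex and $1$-Lipschitz, (iii) gives $Q(\Delta)\le\|\Delta-\Delta_a\|_1+12c_a$ for all $a$. So $\Lambda\ge Q/12$.

Let $\kappa$ be the count vector of the sample. The number of pairs $i<j$ with $Z_i=Z_j$ equals $(\|\kappa\|_2^2-n)/2$. Its mean and variance are at most $n/4$, the indicators being pairwise independent. By Chebyshev's inequality, $\kappa\in K$ with probability at least $1-1/n$. We assume this from now on.

By (i), for every $\kappa'\in K_0$,

$$c_{\kappa'}-\tfrac18\langle(P_n-P)\xi,\Delta_{\kappa'}\rangle=b_{\kappa'}+\frac\gamma{16n}\big(\|\kappa'-\kappa\|_2^2-\|\kappa\|_2^2\big).$$

Let $T(\Delta)$ be the criterion (2) at $\beta^0+\Delta$, plus the constant $\gamma\|\kappa\|_2^2/(16n)$. Since $P_nd(\Delta_\kappa)=0$,

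$$T(\Delta_\kappa)\le b_\kappa+\Omega(\beta^0+\Delta_\kappa).$$

Let $\hat\Delta=\hat\beta-\beta^0$, and let $a$ attain the minimum in $\Lambda(\hat\Delta)$. The linear term and the penalty are together $3/4$-Lipschitz, so

$$T(\hat\Delta)\ge b_a+\Omega(\beta^0+\Delta_a)+\frac\gamma{16n}V_\kappa(a)+\tfrac14\|\hat\Delta-\Delta_a\|_1.$$

As $T(\hat\Delta)\le T(\Delta_\kappa)$, condition (iv) yields

$$\frac\gamma{32n}V_\kappa(a)+\tfrac14\|\hat\Delta-\Delta_a\|_1\le\eta.$$

Also $\|\Delta_a-\Delta_\kappa\|_1\le LV_\kappa(a)$. Hence $\|\hat\Delta-\Delta_\kappa\|_1\le(4+32nL/\gamma)\eta$.

At least half of the points $z$ have $\kappa_z=0$, and for these $d_z(\Delta_\kappa)\ge\delta/4$ by (ii). Therefore $\mathcal E(\hat\beta)\ge Pd(\hat\Delta)\ge\delta/8-\|\hat\Delta-\Delta_\kappa\|_1$. □

**Proof of Theorem 2.1.** It suffices to construct $3$-Lipschitz losses with $\mathcal E(\beta)\ge Q(\beta-\beta^0)/12$. One then applies the construction to $3\Omega$ and divides the loss by $3$.

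Let $\lambda$ be the supremum of $\|u\|_{(J)}/J$ over all subgradients $u$ of $\Omega$ at all points. For the Lasso this is the tuning parameter. Every subgradient has at most $J$ coordinates larger than $\lambda$ in absolute value. Consequently

$$|\Omega(\beta+y)-\Omega(\beta)|\le\lambda(\|y\|_1+J\|y\|_\infty). \tag{8}$$

*Case 1. Some subgradient has $\|u\|_\infty>1/4$.* Say $u_1>1/4$. Take $\beta^0=te_1$ and $\rho_\beta=\|\beta-\beta^0\|_1/4$. Comparison with $\beta=0$ gives $\Omega(\hat\beta)\le\Omega(0)+t/4$. On the other hand, $\Omega(\beta)-\langle u,\beta\rangle$ is bounded below. So

$$t(u_1-1/4)\le\|u\|_\infty\|\hat\beta-\beta^0\|_1+O(1),\qquad t\to\infty.$$

For large $t$ the excess risk exceeds $n$, which implies both (a) and (b).

*Case 2. $\lambda\le c_1\lambda_0$, with $c_1$ a small universal constant.* Let $Z$ be uniform on $\{\pm1\}^p$, let $\beta^0=0$, and take

$$\rho_\beta(z)=\tfrac12\big(Q(\beta)-\langle z,\beta\rangle\big).$$

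Let $\bar Z$ be the sample mean. The standard lower bound for binomial tails says that $\Pr(\bar Z_j\ge x)\ge ce^{-Cnx^2}$ for $0\le x\le1/2$. For small $c_1$ it gives $\Pr(\bar Z_j\ge3c_1\lambda_0)\ge p^{-1/4}$. With probability at least $1-1/n$, there are then at least $p^{3/4}/2$ such coordinates.

A minimizer satisfies $h'(\hat\beta_j)=\bar Z_j-2u_j$ for some subgradient $u$. So $h'(\hat\beta_j)\ge c_1\lambda_0$ for all but $J$ of these coordinates. Since $h\ge(h')^2/2$, we get $\mathcal E(\hat\beta)\ge cp^{3/4}/n\ge n$.

In the remaining cases, $\Omega$ is $1/4$-Lipschitz and $n^{-1/2}\le c_1\lambda_0<\lambda\le1/4$.

*Case 3. Part (b).* Put $N=24n$, $\gamma=\lambda J/(4n)$ and $\delta=\lambda J/8$. By Lemma 4.1(a) below, there are $\sigma_\kappa\in\{\pm1\}^N$, $\kappa\in K$, with non-negative coordinate sums and pairwise inner products at most $N/2$. In blocks of lengths $J$, $2n$, $N$ and the remainder, define

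$$\beta^0=(\mathbf 1,0,0,0),\qquad\Delta_\kappa=\big(-\lambda\mathbf 1,\ \gamma\kappa,\ \delta(\mathbf 1+\sigma_\kappa)/N,\ 0\big),\qquad b_\kappa=-\lambda\langle\mathbf 1,\Delta_\kappa\rangle.$$

Condition (i) holds with coordinate vectors $\xi_z$. For (ii), take the inner product of the third block with $\sigma_\kappa$. Its value at $\Delta_\kappa$ exceeds that at every other $\Delta_{\kappa'}$, including $0$, by at least $\delta/2$. For (iii), $b_\kappa\ge\lambda^2J/2$ and $\|\Delta_\kappa\|_2^2\le2\lambda^2J$. Finally, $\beta^0+\Delta_a$ has non-negative entries, so $b_a+\Omega(\beta^0+\Delta_a)$ does not depend on $a$. Thus (iv) holds with $\eta=0$, and Lemma 2.1 gives $\mathcal E(\hat\beta)\ge\lambda J/64$.

*Case 4. Part (a).* There are four steps.

*Step 1: a target near which the penalty is almost affine on the support.* As $t\to\infty$, the functions $\Omega(t\,\cdot)/t$ converge locally uniformly to a convex, positively homogeneous function $\Omega^\infty$. It satisfies $\Omega^\infty\ge\langle u,\cdot\rangle$ for every subgradient $u$ of $\Omega$. So there are a set $\mathcal J$ of size $J$ and a vector $e\in(-1,1)^{\mathcal J}$ with $\Omega^\infty(e)>\lambda J/2$. After a small change of $e$, the restriction of $\Omega^\infty$ to $\mathbf R^{\mathcal J}$ is differentiable at $e$. Its gradient $g$ satisfies

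$$\|g\|_1\ge\langle g,e\rangle=\Omega^\infty(e)\ge\lambda J/2.$$

Suppose $u_t\in\partial\Omega(te+\Delta_t)$ with $\|\Delta_t\|_1\le J$. Passing to the limit in the subgradient inequality shows that every limit point of $u_t$ lies in $\partial\Omega^\infty(e)$. It therefore equals $g$ on $\mathcal J$. So for $\beta^0=te$ with $t$ large enough,

$$|\Omega(\beta^0+\Delta)-\Omega(\beta^0+\Delta_{\rm out})-\langle g,\Delta_{\rm in}\rangle|\le n^{-3}\quad\text{for }\|\Delta\|_1\le J. \tag{9}$$

*Step 2: the configuration.* Set

$$k=\Big\lceil\frac J{16\log(4n+1)}\Big\rceil,\qquad\gamma=2^{-12}\frac Jn,\qquad\delta=\gamma\sqrt k,\qquad B=\frac{\lambda J}{16}.$$

Call distinct $\kappa,\kappa'\in K$ *close* if $\|\kappa-\kappa'\|_2^2<k$. Their difference is then an integer vector of $\ell^1$ norm at most $k-1$. So $K$ can be colored greedily with $(4n+1)^{k-1}$ colors, in such a way that close vectors get different colors. This number is either $1$ or at most $e^{J/8}/2$.

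Let $s\in\{\pm1\}^{\mathcal J}$ satisfy $\langle g,s\rangle=\|g\|_1$. Assign to each color a codeword from Lemma 4.1(a). This gives $\sigma_\kappa\in\{\pm1\}^{\mathcal J}$ with $\langle\sigma_\kappa,s\rangle\le0$, and with $\langle\sigma_\kappa,\sigma_{\kappa'}\rangle\le J/2$ for close pairs. With the unit vectors $Y_\kappa$ of Lemma 4.1(b), define

$$x_\kappa=-\lambda s+\frac\delta J\sigma_\kappa,\qquad w_\kappa=(\gamma\kappa,\ \delta Y_\kappa),\qquad v_\kappa=\Big(w_\kappa,\ \sqrt{B^2-\|w_\kappa\|_2^2}\Big),$$

and $x_0=0$, $v_0=0$. For $\kappa\in K$, the $v_\kappa$ lie on the sphere of radius $B$ in $\mathbf R^N$, where $N\le Cn$. We have $\|w_\kappa\|_2\le2\gamma\sqrt n\le B/2$. On that ball the last coordinate is $1$-Lipschitz for $\|\cdot\|_2$. Hence, for $\kappa,\kappa'\in K$,

$$\|v_\kappa-v_{\kappa'}\|_2^2\le2\|w_\kappa-w_{\kappa'}\|_2^2\le8\gamma^2\|\kappa-\kappa'\|_2^2. \tag{10}$$

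*Step 3: a subspace on which the penalty is almost radial.* Apply Lemma 4.1(c) to $F(y)=\Omega(\beta^0+y)$, for $y$ supported off $\mathcal J$, with $q=p-J$. This yields a matrix $W$ and a function $\psi$. By (8), $\psi$ is $2\lambda$-Lipschitz, since $E\|X\|_\infty\le2/\sqrt q\le1/J$. For $\kappa\in K$ put

$$\Delta_\kappa=x_\kappa+Wv_\kappa,\qquad b_\kappa=-\langle g,x_\kappa\rangle-2\lambda B.$$

Because $\delta/J\le\lambda/2$, we have $\|\Delta_\kappa\|_1\le\frac32\lambda J+2B\le J$. So by (9), for all $a$,

$$|\Omega(\beta^0+\Delta_a)-\langle g,x_a\rangle-\psi(\|v_a\|_2)|\le\eta/2,\qquad\eta:=CJn^{-5/2}\sqrt{\log n}. \tag{11}$$

*Step 4: the conditions of Lemma 2.1.* The functional sending $x+Wv$ to the $z$-th coordinate of $v$ has norm at most $2$ for $\|\cdot\|_1$. Its Hahn–Banach extension gives $\xi_z$ in (i).

For (ii), consider the functional sending $x+Wv$ to $\langle\sigma_\kappa,x\rangle+\langle(0,Y_\kappa,0),v\rangle$. It also has norm at most $2$. Its value at $\Delta_\kappa$ is at least $2\delta$. For $\kappa'\in K\setminus\{\kappa\}$, this value exceeds the one at $\Delta_{\kappa'}$ by

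$$\delta\big(1-\langle\sigma_\kappa,\sigma_{\kappa'}\rangle/J\big)+\delta\big(1-\langle Y_\kappa,Y_{\kappa'}\rangle\big).$$

Both terms are non-negative. The first is at least $\delta/2$ for a close pair, and the second is at least $\delta/2$ otherwise. This proves (ii).

Condition (iii) follows from

$$b_\kappa\ge\tfrac12\lambda\|g\|_1-2\lambda B\ge\lambda^2J/8,\qquad\|\Delta_\kappa\|_2^2\le\tfrac94\lambda^2J+4B^2/q\le3\lambda^2J.$$

For (iv), inequality (10) gives

$$0\le B-\|v_a\|_2\le B-\frac{\langle v_a,v_\kappa\rangle}B=a_0B+\sum_{\kappa'\in K}a_{\kappa'}\frac{\|v_{\kappa'}-v_\kappa\|_2^2}{2B}\le a_0B+\frac{4\gamma^2}BV_\kappa(a).$$

Moreover $b_a+\langle g,x_a\rangle=-2\lambda B(1-a_0)$. So by (11),

$$\begin{aligned}b_a+\Omega(\beta^0+\Delta_a)-b_\kappa-\Omega(\beta^0+\Delta_\kappa)&\ge2\lambda Ba_0-2\lambda(B-\|v_a\|_2)-\eta\\&\ge-\frac{8\lambda\gamma^2}BV_\kappa(a)-\eta.\end{aligned}$$

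This is (iv), because $8\lambda\gamma^2/B=\gamma/(32n)$.

Finally, $L\le C\delta$. For pairs in $K$ this follows from (10) and $\|x_\kappa-x_{\kappa'}\|_1\le2\delta$. For the pair $(\kappa,0)$ it follows from $\|\Delta_\kappa\|_1\le J\le2^{12}\gamma\|\kappa\|_2^2$. Lemma 2.1 now gives

$$\mathcal E(\hat\beta)\ge\frac\delta8-C\delta\sqrt{\frac{\log n}n}\ge\frac\delta{16}\ge c\,\frac{J^{3/2}}{n\sqrt{\log n}}.$$

□

**Proof of Theorem 3.1.** Constants denoted by $C$, $C_1$ or $C_2$ do not depend on $C_0$. The lower bound on $n$ may do so. We use two standard facts.

(F1) Let the functions $\ell_z$ be convex, and let $\Delta'$ minimize $P\ell-\langle v,\cdot\rangle$ over a convex set. By the sum rule for subdifferentials, there are $g(z)\in\partial\ell_z(\Delta')$ with $\langle Pg-v,\Delta-\Delta'\rangle\ge0$ on that set.

(F2) If $0\le U\le b$, then $PU\le2P_AU+8bt/|A|$ with probability at least $1-e^{-t}$. This is Chernoff's bound.

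*Step 1: a non-negative loss.* Put $\ell_z(\Delta)=\rho_{\beta^*+\Delta}(z)$ and $\pi(\Delta)=\sum_j\{\omega(\beta^*_j+\Delta_j)-\omega(\beta_j^*)\}$. There is a fixed vector $s$, supported on $\mathcal J$ and with $\|s\|_\infty\le2$, such that

$$\pi(\Delta)\ge\|\Delta_{\rm out}\|_1+\langle s,\Delta\rangle. \tag{12}$$

Let $\mathcal C:=\{\Delta:\|\Delta\|_1\le M,\ \pi(\Delta)\le3M^*\}$. Let $\bar\Delta$ minimize $P\ell$ over $\mathcal C$, take $g$ from (F1) with $v=0$, and define

$$D_z(\Delta):=\ell_z(\Delta)-\ell_z(\bar\Delta)-\langle g(z)-Pg,\Delta-\bar\Delta\rangle.$$

Each $D_z$ is convex, $3$-Lipschitz, and non-negative on $\mathcal C$. Moreover $PD(0)\le\varepsilon^*$ and $\mathcal E(\beta^*+\Delta)\le PD(\Delta)+\varepsilon^*$.

On $\mathcal C$ we have $\|\Delta_{\rm out}\|_1\le2\|\Delta_{\rm in}\|_1+3M^*$. So either $\|\Delta\|_1\le12M^*$, or (5) applies. Put $\Gamma:=M^*/\lambda\ge J/\phi^2$. The margin condition then gives

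$$\|\Delta\|_1\le4\sqrt{\Gamma\,PD(\Delta)}+12M^*,\qquad\Delta\in\mathcal C. \tag{13}$$

In particular $\|\bar\Delta\|_1\le12M^*$, and $D_z(\Delta)\le3\|\Delta\|_1+36M^*$.

*Step 2: the basic inequality.* Lemma 4.2 below states that for fixed $u$ with $\|u\|_\infty\le1$, and fixed $A$ with $|A|\ge n/3$, with probability at least $1-1/p$,

$$\langle u,\Delta\rangle\le\frac{P_AD(\Delta)}{8\lambda}+CM^*\quad\text{for all }\Delta\in\mathcal C. \tag{14}$$

Split the sample into halves $A$ and $A'$. By Hoeffding's inequality, $\|(P-P_{A'})g\|_\infty\le C\lambda_0$ with probability at least $1-1/p$. Conditionally on the half $A'$, apply (14) to this vector divided by $C\lambda_0$. Do the same with the halves exchanged, and also apply Hoeffding's inequality to $P_nD(0)$. For large $C_0$ we obtain, with probability at least $1-C/p$,

$$P_nD(0)+\langle(P-P_n)g,\Delta\rangle\le\tfrac12P_nD(\Delta)+2\varepsilon^*\quad\text{for all }\Delta\in\mathcal C.$$

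Let $\beta^*+\hat\Delta$ be any point where the criterion (2) is no larger than at $\beta^*$. As in van de Geer (2007), we shrink it towards $\beta^*$. Let $\tilde\Delta=t\hat\Delta$, with $t\le1$ the largest value for which $\tilde\Delta\in\mathcal C$. By convexity,

$$P_nD(\tilde\Delta)+\lambda\pi(\tilde\Delta)\le P_nD(0)+\langle(P-P_n)g,\tilde\Delta\rangle.$$

So $\frac12P_nD(\tilde\Delta)+\lambda\pi(\tilde\Delta)\le2\varepsilon^*$, and in particular $\pi(\tilde\Delta)\le2M^*$. Now insert (12), and use (14) for $u=-s/2$ and the whole sample. This gives, with $C_1\ge1$,

$$P_nD(\tilde\Delta)\le C_1\varepsilon^*,\qquad\|\tilde\Delta_{\rm out}\|_1\le C_1M^*. \tag{15}$$

*Step 3: proof of (6).* Put $d=J\log n$. The ball $\{x\in\mathbf R^{\mathcal J}:\|x\|_1\le M\}$ has an $\ell^1$-net $\mathcal N$ with mesh $M^*/n^2$ and at most $n^{3J}$ points. By (F2), with probability at least $1-1/n$, the positive parts satisfy

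$$PD_+(x)\le2P_nD_+(x)+CMd/n\quad\text{for all }x\in\mathcal N.$$

Here $Md/n\le C_0M^*n^{-1/12}\log n\le M^*$. By (15), $\tilde\Delta$ is within $CM^*$ of a point of $\mathcal N$. Hence $PD(\tilde\Delta)\le CM^*$. Then (13) gives $\|\tilde\Delta\|_1\le CM^*/\sqrt\lambda<M$, if $C_0$ is large.

Both constraints defining $\mathcal C$ are thus strict at $\tilde\Delta$, so $\tilde\Delta=\hat\Delta$. The sublevel set of the criterion is therefore compact, minimizers exist, and they satisfy (6) and (15).

*Step 4: deleting a block of observations.* From now on $\omega$ is the curved penalty. Put $\alpha=1/\log p$ and $r=C_1M^*\in[1/p,p^2]$. Let $\mathcal Y$ be the set of $y$ supported off $\mathcal J$ with $\|y\|_1\le r$. For $|t|\le p^2$ we have $\omega(t)=|t|+e^{-2}|t|^{1+\alpha}/(1+\alpha)$. On $\mathcal Y$,

$$\sum_j|y_j|^{1-\alpha}\le p^\alpha r^{1-\alpha}\le e^2r.$$

By Cauchy–Schwarz, $\sum_jw_j^2|y_j|^{\alpha-1}\ge\|w\|_1^2/(e^2r)$ for all $w$. Integrating along segments shows that $\lambda\sum_j\omega(y_j)$ is strongly convex on $\mathcal Y$ for $\|\cdot\|_1$, with modulus

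$$\mu:=\frac{\lambda}{e^4r\log p}.$$

For a proper subset $I\subset\{1,\dots,n\}$ and $x\in\mathbf R^{\mathcal J}$, let

$$y_I(x):=\arg\min_{y\in\mathcal Y}\Big\{P_{I^c}\ell(x+y)+\lambda\sum_j\omega(y_j)\Big\}.$$

The criteria for $x$ and $x'$ differ by at most $\|x-x'\|_1$, so

$$\|y_I(x)-y_I(x')\|_1^2\le2\|x-x'\|_1/\mu. \tag{16}$$

For $0\le l\le n$, set

$$k_l=\min\{4^l,\lfloor n/2\rfloor\},\qquad\theta_l=2^lC_2M^*\log p/\sqrt n.$$

Call a set $I$ of size $k_l$ *valid at level $l$* if for all $x\in\mathcal N$,

$$P\{D(x+y_I(x))>2\theta_l\}\le2P_I\{D(x+y_I(x))>2\theta_l\}+48d/k_l.$$

The point $y_I(x)$ does not depend on the observations in $I$. By (F2), a fixed $I$ is therefore invalid with probability at most $n^{-3}$. By Markov's inequality, with probability at least $1-1/n$, at least three quarters of the sets are valid at every level.

Fix such a sample, on which the previous steps also hold, and fix a minimizer $\hat\Delta$. There are $g_i\in\partial\ell_{Z_i}(\hat\Delta)$ whose average $\bar g$ satisfies $-\bar g\in\lambda\partial\pi(\hat\Delta)$. Write $\bar g_I$ for their average over $I$, and $\hat D:=D(\hat\Delta)$.

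Fix $l$, and draw $I$ uniformly among the sets of size $k_l$. Each of the inequalities

$$\|\bar g_I-\bar g\|_\infty\le C\sqrt{\log p/k_l},\qquad P_I\{\hat D>\theta_l\}\le4P_n\{\hat D>\theta_l\}$$

fails with probability at most $1/4$. For the first we use Hoeffding's inequality for sampling without replacement, and for the second Markov's inequality. So some valid $I$ satisfies both.

For this $I$, put

$$\zeta:=\bar g_{I^c}-\bar g=-\frac{k_l}{n-k_l}(\bar g_I-\bar g).$$

Then $\zeta_{\rm out}$ is a subgradient, at $\hat\Delta_{\rm out}\in\mathcal Y$, of the criterion defining $y_I(\hat\Delta_{\rm in})$. Strong convexity and $\lambda\ge\lambda_0$ give

$$\|y_I(\hat\Delta_{\rm in})-\hat\Delta_{\rm out}\|_1\le2\|\zeta\|_\infty/\mu\le CM^*\log p\,\sqrt{k_l/n}.$$

Let $x\in\mathcal N$ be nearest to $\hat\Delta_{\rm in}$. By (16), for large $C_2$ we have $|\hat D_z-D_z(x+y_I(x))|\le\theta_l$ for all $z$. Validity of $I$ now yields

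$$P\{\hat D>3\theta_l\}\le8P_n\{\hat D>\theta_l\}+\min\{1,48d/k_l\}. \tag{17}$$

*Step 5: proof of (7).* Let $\bar D:=3\|\hat\Delta\|_1+36M^*$, so that $0\le\hat D\le\bar D\le\theta_n$. Integrate the tail of $\hat D$ over dyadic intervals, using (17) and $\sum_l\theta_l1\{\hat D>\theta_l\}\le2\hat D$. This gives

$$P\hat D\le3\theta_0+\sum_{l:\,\theta_l\le\bar D}3\theta_l\,P\{\hat D>3\theta_l\}\le48P_n\hat D+C\theta_0\sqrt d+C\bar Dd/n.$$

By (15), $P_n\hat D\le C\varepsilon^*$. Since $\lambda\ge\lambda_0$ and $p\ge n$, we have $\theta_0\sqrt d\le C\varepsilon^*\sqrt J\log p$. By (13),

$$C\bar Dd/n\le\tfrac12P\hat D+C\varepsilon^*\Big(1+\frac{d^2}{n^2\lambda^2}\Big).$$

Finally, $d^2/(n\lambda)^2\le J^2\log n/n\le\sqrt J\log n$, because $J\le n^{2/3}$. This proves (7). □

**Lemma 4.1** *(Three embeddings)*

*(a) For $s\in\{\pm1\}^m$, the set $\{\sigma\in\{\pm1\}^m:\langle\sigma,s\rangle\le0\}$ contains at least $e^{m/8}/2$ vectors with pairwise inner products at most $m/2$.*

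*(b) For $k\ge1$ there are unit vectors $Y_\kappa$, $\kappa\in K$, in dimension at most $Cn$, such that $\|Y_\kappa-Y_{\kappa'}\|_2^2\le3\|\kappa-\kappa'\|_2^2/k$, and such that $\langle Y_\kappa,Y_{\kappa'}\rangle\le1/2$ when $\|\kappa-\kappa'\|_2^2\ge k$.*

*(c) Let $N\le Cn$, $q\ge n^6/2$ and $B>0$, and let $F:\mathbf R^q\to\mathbf R$ be $1$-Lipschitz. Let $X\in\mathbf R^q$ have i.i.d. centered Gaussian entries with $E\|X\|_1=1$, and put $\psi(t):=EF(tX)$. There is a $q\times N$ matrix $W$ such that*

$$\tfrac12\|v\|_2\le\|Wv\|_1\le\sqrt q\,\|Wv\|_2\le2\|v\|_2\quad\text{for all }v,$$

$$|F(Wv)-\psi(\|v\|_2)|\le CBn^{-5/2}\sqrt{\log n}\quad\text{for }\|v\|_2\le B.$$

**Proof.** (a) The set contains at least half of the cube. By Hoeffding's inequality, each chosen vector excludes at most a fraction $e^{-m/8}$ of the cube. Choose the vectors greedily.

(b) The Gaussian kernel is positive definite, so there are unit vectors with inner products $\exp(-\|\kappa-\kappa'\|_2^2/k)$. Their squared distances are at most $2\|\kappa-\kappa'\|_2^2/k$. They are at least $2(1-e^{-1})>1.26$ when $\|\kappa-\kappa'\|_2^2\ge k$.

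By Johnson and Lindenstrauss (1984), any $m$ points can be mapped linearly into dimension $C\log m$ so that all distances change by at most one percent. Apply this to our vectors and the origin, and normalize the images. The squared distances are then at most $3\|\kappa-\kappa'\|_2^2/k$ and at least $1$, respectively.

(c) Let the columns of $W$ be independent copies of $X$. The entries have standard deviation $\sqrt{\pi/2}/q$. By the standard bound for Gaussian matrices, the operator norm of $W$ is at most $2/\sqrt q$ with probability at least $0.9$.

For fixed $v$ with $\|v\|_2\le B$, Gaussian concentration gives

$$\Pr\big(|F(Wv)-\psi(\|v\|_2)|>tB/\sqrt q\big)\le2e^{-t^2/8}.$$

Take $t=C\sqrt{N\log q}$, and a union bound over a $B/q$-net of the ball with at most $(3q)^N$ points. The operator norm bound extends the estimate to the whole ball, with error $CB\sqrt{N\log q/q}\le CBn^{-5/2}\sqrt{\log n}$. The same argument for $F=\|\cdot\|_1$ gives $\|Wv\|_1\ge\|v\|_2/2$. These events hold together with positive probability. □

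**Lemma 4.2** *(Auxiliary lemma) In the setting of Step 1 of the proof of Theorem 3.1, fix $u$ with $\|u\|_\infty\le1$ and $A$ with $|A|\ge n/3$. Then (14) holds with probability at least $1-1/p$.*

**Proof.** Let $m=\lfloor\log_2|A|\rfloor$. Take disjoint blocks $A_1,\dots,A_m\subset A$ with $|A_l|=\lfloor2^{-l}|A|\rfloor$. Since $D\ge0$ on $\mathcal C$, we have $P_{A_l}D\le2^{l+1}P_AD$ there.

Put $u_1=u$ and $t_l=2^{l+5}\lambda$. Suppose that $u_l$ depends only on the earlier blocks and that $\|u_l\|_\infty\le1$. Let $\Delta_l$ minimize $PD-t_l\langle u_l,\cdot\rangle$ over $\mathcal C$. Comparison with $0$ gives $PD(\Delta_l)\le\varepsilon^*+t_l\|\Delta_l\|_1$. By (13), it follows that $\|\Delta_l\|_1\le C2^lM^*$.

Take $g_l(z)\in\partial D_z(\Delta_l)$ from (F1), and set

$$u_{l+1}:=4(P-P_{A_l})g_l/t_l.$$

By Hoeffding's inequality, with conditional probability at least $1-2^{-l}/p$,

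$$\|(P-P_{A_l})g_l\|_\infty\le3\sqrt{2\log(2^{l+1}p^2)/|A_l|}\le C2^l\lambda_0.$$

In that case $\|u_{l+1}\|_\infty\le1$, provided $C_0$ is large. For $\Delta\in\mathcal C$, convexity, $D(\Delta_l)\ge0$ and (F1) give

$$P_{A_l}D(\Delta)\ge\langle P_{A_l}g_l,\Delta-\Delta_l\rangle\ge t_l\langle u_l-u_{l+1}/4,\ \Delta-\Delta_l\rangle.$$

Therefore

$$\langle u_l,\Delta\rangle\le\frac{P_AD(\Delta)}{16\lambda}+C2^lM^*+\tfrac14\langle u_{l+1},\Delta\rangle.$$

With probability at least $1-1/p$ this holds for all $l\le m$. Iterating gives

$$\langle u,\Delta\rangle\le\frac{P_AD(\Delta)}{12\lambda}+CM^*+4^{-m}M.$$

The last term is at most $36M/n^2\le M^*$. □
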